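# Minimax exponents for semi-functional partial linear regression under polynomial small-ball probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax exponent for the linear coefficient of a semi-functional partial linear model. The sample is i.i.d., the nuisance operators have Hölder smoothness $s$, and the errors satisfy conditional moment conditions. The curve is a bounded element of a Hilbert space, and its unknown law gives mass at least a multiple of $h^d$ to balls of radius $h$ centred on its support. Put $t=\min(s,2)$. In infinite dimension, root-$n$ estimation is possible exactly when $d\le 4t$. For $s\ge1$ and $d>4t$, a multiscale local linear correction of nearest-neighbour differences attains the rate $n^{-4/(d+8-4t)}$, and no estimator has a larger exponent. The obstruction persists in finite dimension. For $d>4s$, the minimax exponent in $\mathbb R^D$ converges, as $D\to\infty$, to $4/(d+8-4s)$ if $1\le s\le2$ and to $2s/d$ if $s\ge2$. The lower bounds hold with Gaussian errors independent of the curve.

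**Mathematics Subject Classification (2020).** 62G05, 62G08, 62G20, 62C20, 62R10

**Keywords.** Functional data analysis, partial linear regression, nearest neighbours, local linear estimation, small-ball probability, minimax rate

## 1. Introduction

In regression on a functional variable, the small-ball probability $\phi_x(h)=\mathbb P(\|\xi-x\|\le h)$ takes the place of a design density, and convergence rates are expressed through it [8]. A central semiparametric model of this theory is the semi-functional partial linear regression of Aneiros-Pérez and Vieu [2]:

$$Y=\mathbf X^T\beta+m(\xi)+\epsilon .$$

Here $Y$ is real, $\mathbf X\in\mathbb R^p$, $\xi$ is a curve and $m$ is an unknown operator. Asymptotically normal estimators of $\beta$ were obtained by kernel smoothing in [2] and by $k$ nearest neighbours (kNN) in [13]. Kedir, Benchikh, Naceri and Fetitah [11] combined kNN with the local linear method of [4], with the aim of reducing bias.

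The theorems of [11] do not display this reduction. They assume $\alpha$-Hölder operators, $\sqrt n\log^2n/k\to0$ and $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$. When $\phi(h)\asymp h^d$, these conditions force $d<\alpha$. Two questions therefore remain: how much can local linear fitting gain for $\beta$ when only the order of the small-ball probability is known, and can any other method gain more?

The closest answers concern the related problem of estimating a constant error variance, with an $s$-smooth regression function on $[0,1]^d$ and $d>4s$. On a regular grid the minimax exponent is $2s/d$ [6]. A random design does better because it contains unusually close pairs. For $s\le1$ these pairs give the optimal exponent $4s/(d+4s)$ [3, 16, 17]. Robins asked whether this exponent survives for $s>1$. Aronow and Lopatto [3] recently showed that it does not: for an unknown density bounded above and below, the exponent is $2(s+1)/(d+4)$.

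One might expect the same exponent for every design of intrinsic dimension $d$. In a fixed Euclidean space, such a principle does hold for estimating the regression function [5, 15]. We show that it fails for $\beta$ and for the error variance. Define

$$
\gamma(s,d)=\begin{cases}
1/2, & d\le 4s,\\
4s/(d+4s), & d>4s,\ 0<s\le1,\\
4/(d+8-4s), & d>4s,\ 1\le s\le 2,\\
2s/d, & d>4s,\ s\ge2 .
\end{cases}\tag{1.1}
$$

Under assumptions (A1)–(A4) below, we prove the following.

- In an infinite-dimensional Hilbert space, the minimax exponent is $\gamma(\min(s,2),d)$, and local linear corrections attain it. They extend the root-$n$ range from $d\le4$ for Lipschitz operators to $d\le8$ for operators with a Lipschitz gradient.
- In $\mathbb R^D$, with $D$ not depending on $n$, the minimax exponent tends to $\gamma(s,d)$ as $D\to\infty$. For $s>1$ and $d>4s$, this is strictly below the exponent of [3]. For $s\ge2$ it equals the exponent of a regular grid, so the advantage of random sampling disappears in this limit.

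The case $s\le1$ follows the known pattern, and the contribution lies in $s>1$. The upper bounds use partialling out [7, 18], close pairs [16], farthest-point ordering [9] and multiscale local principal components [1]. The estimator of [3] also corrects pair differences, by an interpolation that uses the lower bound on the density.

The main work is the lower bound. Hiding a parameter behind an unknown design is an idea found in [3] and, for linear models of growing dimension, in [12, 14, 19]. We give a way of doing so in fixed dimension that can be iterated across scales. It rests on an identity for singular Wishart matrices, akin to the integration by parts formula of [10].

Section 2 defines the estimators, and Section 3 states the assumptions and results. Section 4 gives applications and Section 5 discusses the remaining gaps. All proofs are in the Appendix.

## 2. The model and its estimation

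Let $\mathcal F$ be a separable real Hilbert space of dimension $D\le\infty$. We observe $n$ i.i.d. triples $(Y_i,\mathbf X_i,\xi_i)$ in $\mathbb R\times\mathbb R^p\times\mathcal F$ with

$$Y_i=\mathbf X_i^T\beta+m(\xi_i)+\epsilon_i,\qquad \mathbf X_i=g(\xi_i)+\boldsymbol\eta_i,\qquad \mathbb E(\boldsymbol\eta_i\mid\xi_i)=0. \tag{2.1}$$

From now on $\mathbf X$ and $\boldsymbol\eta$ denote the $n\times p$ data matrices, and $Y,\epsilon$ the corresponding $n$-vectors. For a function $f$, put $\mathbf f=(f(\xi_i))_{i\le n}$. Each estimator has the form

$$\widehat\beta=(\mathbf X^TQ\mathbf X)^{-1}\mathbf X^TQY, \tag{2.2}$$

where $Q$ is an orthogonal projection computed from the curves. We set $\widehat\beta=0$ if the inverse does not exist. Equal distances are resolved by index.

**The local linear correction.** Suppose that we are given sample curves $x_1,\dots,x_M$, displacements $\Delta_1,\dots,\Delta_M\in\mathcal F$ and an integer $K\ge0$ with $2^K\le M$. Starting from $x_1$, list the curves so that each is farthest from the set already listed. Let $\mathcal C_l$ consist of the first $2^l$ curves in this list.

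Let $c_K(i)$ be the nearest neighbour of $x_i$ in $\mathcal C_K$. For $l<K$, let $c_l(i)$ be the nearest neighbour of $c_{l+1}(i)$ in $\mathcal C_l$. Form the matrices

$$H_l=\big(\langle\Delta_i,\Delta_{i'}\rangle\,1\{c_l(i)=c_l(i')\}\big)_{i,i'\le M},\qquad 0\le l\le K .$$

Let $W\subset\mathbb R^M$ be spanned by the $\lfloor 2^K/(1+K-l)^2\rfloor$ leading eigenvectors of $H_l$, for all $l$. Then $\dim W\le2^{K+1}$.

The eigenvectors with nonzero eigenvalue can be chosen to have the form $i\mapsto\langle\theta,\Delta_i\rangle$ on one cell and to vanish elsewhere. They are thus locating functions in the sense of [4], chosen separately for each cell and scale.

**The cell estimator.** Choose $2\le k\le n$ and put $K=\lfloor\log_2(n/k)\rfloor$, so that the finest cells contain of order $k$ curves on average. Take $M=n$, $x_i=\xi_i$ and $\Delta_i=\xi_i-c_K(i)$. Let $Q$ project onto the orthogonal complement of the span of $W$ and the indicators of the cells $\{i:c_K(i)=c\}$. Then $\operatorname{rank}(I-Q)\le3n/k$.

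**The pair estimator.** Choose $4\le M\le n/2$. Select the two closest unused curves, and repeat until there are $M$ disjoint pairs $(x_i,x_i')$. Take $\Delta_i=x_i-x_i'$ and $K=\lfloor\log_2(M/4)\rfloor$. Let $\Psi$ be the $M\times n$ matrix that forms the pair differences divided by $\sqrt2$. With $\Pi_W$ the projection onto $W$, set

$$Q=\Psi^T(I-\Pi_W)\Psi .$$

The rows of $\Psi$ are orthonormal, so $Q$ is a projection of rank at least $M/2$.

**The polynomial estimator.** When $D<\infty$, we also use the classical series estimator. Its $Q$ removes the polynomials of degree at most $\ell=\lceil s\rceil-1$ on each finest cell of the cell estimator.

## 3. Asymptotic properties

For $s>0$ and $\ell=\lceil s\rceil-1$, define

$$\|f\|_s=\max\Big\{\max_{j\le\ell}\sup_x\|f^{(j)}(x)\|,\ \sup_{x\ne y}\frac{\|f^{(\ell)}(x)-f^{(\ell)}(y)\|}{\|x-y\|^{s-\ell}}\Big\}.$$

The suprema are over the open ball of radius 2 about the origin, and the Fréchet derivatives carry their operator norms.

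### 3.1. Technical assumptions

Fix real numbers $s,d>0$ and $L\ge1$.

**(A1):** $\|\xi_1\|\le1$, and $\phi_x(h)\ge h^d/L$ for all $x$ in the support of $\xi_1$ and all $0<h\le1$.

**(A2):** $\|f\|_s\le L$ for $f\in\{m,g_1,\dots,g_p\}$.

**(A3):** $\mathbb E(\epsilon_1\mid\mathbf X_1,\xi_1)=0$ and $\mathbb E(\epsilon_1^2\mid\mathbf X_1,\xi_1)\le L$.

**(A4):** $\mathbb E(\boldsymbol\eta_1\boldsymbol\eta_1^T\mid\xi_1)\succeq I/L$ and $\mathbb E(\|\boldsymbol\eta_1\|^4\mid\xi_1)\le L$.

Let $\mathcal P$ be the class of laws satisfying (2.1) and (A1)–(A4). Let $\mathcal G\subset\mathcal P$ be the subclass in which, additionally, $\phi_x(h)\le Lh^d$ on the support and $(\boldsymbol\eta_1,\epsilon_1)$ is Gaussian and independent of $\xi_1$.

**Comments on the assumptions:** (A1) is the lower half of the fractal-type condition of [8]. It excludes Gaussian processes of infinite rank, and the bandwidth conditions of [11] likewise require polynomially large small balls. The Hilbert structure replaces the semi-metric of [11] so that derivatives can be used. (A4) is a conditional, and therefore stronger, version of the usual positivity of $\boldsymbol\Sigma=\mathbb E(\boldsymbol\eta_1\boldsymbol\eta_1^T)$. We assume no density, no manifold structure and no invertibility of a local covariance of the curves.

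### 3.2. Main results

The first result gives asymptotic normality with a choice of $k$ that requires no knowledge of $s$ or $d$.

**Theorem 3.1.** *Assume (A1)–(A4) and $d<4\min(s,2)$. If $k\to\infty$ and $\log k/\log n\to0$, the cell estimator satisfies*

$$\sqrt n(\widehat\beta-\beta)=\boldsymbol\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\boldsymbol\eta_i\epsilon_i+o_P(1).$$

*In particular, if $\mathbb E(\epsilon_1^2\mid\mathbf X_1,\xi_1)=\sigma^2$, the limit law is $N(0,\sigma^2\boldsymbol\Sigma^{-1})$.*

The next two results give rates for every $d$ and show that their exponents are optimal.

**Theorem 3.2.** *Put $t=\min(s,2)$. The following bounds hold uniformly over $\mathcal P$.*

**(i):** *If $d\le4t$, the cell estimator with $k=6$ has error $O_P(n^{-1/2})$.*

**(ii):** *If $d>4t$, the pair estimator with $M=\lfloor n^{2\gamma(t,d)}\rfloor$ has error $O_P(n^{-\gamma(t,d)})$.*

**(iii):** *If $D<\infty$, the polynomial estimator with $k=2\binom{D+\ell}{\ell}$ has error $O_P(n^{-1/2}+n^{-2s/d})$.*

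*The constants in (i) and (ii) do not depend on $D$.*

**Theorem 3.3.** *There is $L_0=L_0(d,p)$ such that, for $L\ge L_0$,*

$$\lim_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{P\in\mathcal G}P\big(\|\widetilde\beta-\beta\|>n^{-\gamma}\big)=1$$

*in each of the following cases, the infimum being over all estimators.*

**(i):** *$d>4s$, $\gamma>\gamma(s,d)$ and $D\ge D_*$, where $D_*$ is a finite number depending only on $s,d,\gamma$.*

**(ii):** *$D=\infty$, $d>4\min(s,2)$ and $\gamma>\gamma(\min(s,2),d)$.*

Define the minimax exponent $\mathsf e_D$ as the supremum of those $\gamma$ for which some estimator has error $O_P(n^{-\gamma})$ uniformly over $\mathcal P$.

**Corollary 3.4.** *For all $s,d>0$ and $L\ge L_0$,*

$$\mathsf e_\infty=\gamma(\min(s,2),d),\qquad \lim_{D\to\infty}\mathsf e_D=\gamma(s,d).$$

*When $D=\infty$, uniform root-$n$ estimation over $\mathcal P$ is possible if and only if $d\le4\min(s,2)$.*

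The exponent for $1<s\le2$ comes from two distances. The members of each of the $M$ closest pairs are at most about $(M/n^2)^{1/d}$ apart. Different pairs are about $M^{-1/d}$ apart, and the gradient can be removed only at this coarser scale. The remaining bias is $\{(M/n^2)^{1/d}M^{-(s-1)/d}\}^2$, which is balanced against $M^{-1/2}$.

## 4. Application results

### 4.1. The error variance

**Corollary 4.1.** *Consider $Y_i=m(\xi_i)+\epsilon_i$ under (A1), with $\|m\|_s\le L$, $\mathbb E(\epsilon_1\mid\xi_1)=0$, $\mathbb E(\epsilon_1^2\mid\xi_1)=\sigma^2$ and $\mathbb E(\epsilon_1^4\mid\xi_1)\le L$. The estimator $Y^TQY/\operatorname{rank}Q$ of $\sigma^2$ attains the rates of Theorem 3.2. The lower bounds of Theorem 3.3 hold for $\sigma^2$, again with two-sided small-ball bounds and independent Gaussian errors.*

Table 1 compares these exponents with the earlier ones.

**Table 1.** Exponents for the error variance when $d=12$.

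| Setting | $s=1$ | $s=3/2$ | $s=2$ | $s=3$ |
|---|---|---|---|---|
| Exponent in Robins's question | 1/4 | 1/3 | 2/5 | 1/2 |
| Density on the cube bounded above and below [3] | 1/4 | 5/16 | 3/8 | 1/2 |
| (A1) in $\mathbb R^D$, limit as $D\to\infty$ | 1/4 | 2/7 | 1/3 | 1/2 |
| (A1) in infinite dimension | 1/4 | 2/7 | 1/3 | 1/3 |
| Regular grid [6] | 1/6 | 1/4 | 1/3 | 1/2 |

### 4.2. Curves with jumps

Let $\xi=j^{-1}\sum_{i\le j}1_{[0,\tau_i]}\in L^2[0,1]$, where the $\tau_i$ are independent and uniform on $[0,1]$. These curves span an infinite-dimensional space. Since $\|\xi-\xi'\|\le\max_i|\tau_i-\tau_i'|^{1/2}$, (A1) holds with $d=2j$.

Under (A2)–(A4) with $s=2$, the cell estimator is asymptotically normal for $j\le3$ and attains the root-$n$ rate for $j=4$. The conditions of [11] with $\alpha\le1$ fail already for $j=1$.

## 5. Concluding remarks

Under polynomial small-ball probabilities, local linear correction improves the attainable exponent for $\beta$. In infinite dimension no other method improves it further. In finite dimension, the intrinsic dimension alone does not determine the exponent, as the comparison with [3] shows.

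The lower bounds lose an arbitrarily small power of $n$. The dimension $D_*$ produced by the proof is very large, and $\mathsf e_D$ is not determined in general for a given finite $D$. Finally, the pair estimator uses $s$ and $d$ to choose $M$.

## Appendix A. Proofs section

Constants $C$ may change from line to line and never depend on $n$. We use without comment that $\|f\|_{s'}\le C\|f\|_s$ for $s'\le s$. The first three lemmas serve the upper bounds.

**Lemma A.1.** *Assume (A3) and (A4). Let $Q$ be an orthogonal projection of rank $\nu$ that depends only on the curves, and let $\nu_n\to\infty$ and $\tau_n\to0$. Suppose that, with probability tending to one uniformly, $\nu\ge\nu_n$ and $\|Q\mathbf f\|\le\sqrt\nu\,\tau_n$ for $f\in\{m,g_1,\dots,g_p\}$. Then $\widehat\beta-\beta=O_P(\nu_n^{-1/2}+\tau_n^2)$ uniformly.*

*Proof.* Condition on the curves. The matrix $\boldsymbol\eta^TQ\boldsymbol\eta$ has mean at least $\nu I/L$, and its entries have variance at most $C\sum_{i,j}Q_{ij}^2=C\nu$. Also $\|Q\mathbf X-Q\boldsymbol\eta\|\le C\sqrt\nu\,\tau_n$. Hence $\|Q\mathbf X\|=O_P(\sqrt\nu)$, and $\mathbf X^TQ\mathbf X\succeq\nu I/(4L)$ with probability tending to one. On that event,

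$$\mathbf X^TQ\mathbf X(\widehat\beta-\beta)=\mathbf X^TQ\epsilon+\boldsymbol\eta^TQ\mathbf m+\mathbf g^TQ\mathbf m. \tag{A.1}$$

Conditional second moments show that the first two terms are $O_P(\sqrt\nu)$ and $O_P(\sqrt\nu\,\tau_n)$. The third is $O(\nu\tau_n^2)$ by the Cauchy–Schwarz inequality. □

**Lemma A.2.** *Under (A1), the construction of Section 2 satisfies $\|x_i-c_K(i)\|\le C2^{-K/d}$. If also $1<t\le2$, $d>2(t-1)$, $\|f\|_t\le C$ and $\max_i\|\Delta_i\|\le\rho$, then*

$$\operatorname{dist}\Big(\big(\langle\nabla f(c_K(i)),\Delta_i\rangle\big)_{i\le M},\,W\Big)\le C\sqrt M\,\rho\,2^{-K(t-1)/d}.$$

*Proof.* Let $\rho_l$ be the largest distance from an $x_i$ to $\mathcal C_l$. If $\rho_l>0$, the points of $\mathcal C_l$ are at least $\rho_l$ apart, so their balls of radius $\rho_l/3$ are disjoint. By (A1), $\rho_l\le3(L2^{-l})^{1/d}$. This gives the first assertion, and also $\|c_l(i)-c_{l-1}(i)\|\le C2^{-l/d}$.

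Write $\nabla f(c_K(i))=\sum_{l=0}^Ky_l(c_l(i))$. Here $y_0=\nabla f$, and for $l\ge1$, $y_l(c)$ is the gradient at $c$ minus the gradient at its nearest neighbour in $\mathcal C_{l-1}$. As an element of the Hilbert space $\mathcal F^{\mathcal C_l}$, $y_l$ has norm at most $C2^{l/2}2^{-l(t-1)/d}$.

The operator $\Phi_l:y\mapsto(\langle y(c_l(i)),\Delta_i\rangle)_i$ satisfies $\Phi_l\Phi_l^*=H_l$, and $\operatorname{tr}H_l\le M\rho^2$. Every eigenvalue of $H_l$ not selected for $W$ is therefore at most $M\rho^22^{-K}(1+K-l)^2$. It follows that

$$\sum_{l=0}^K\|(I-\Pi_W)\Phi_ly_l\|\le C\sqrt M\rho\,2^{-K(t-1)/d}\sum_{l=0}^K(1+K-l)\,2^{-(K-l)(1/2-(t-1)/d)}.$$

The last sum is bounded because $d>2(t-1)$. □

**Lemma A.3.** *Assume (A1), $M\to\infty$ and $M/n\to0$. With probability tending to one uniformly, all $M$ selected pairs have length at most $\rho=2(32LM/n^2)^{1/d}$.*

*Proof.* Scan the sample, and match each new curve with an unmatched curve within distance $\rho$ whenever possible. The unmatched curves are more than $\rho$ apart, so their balls of radius $\rho/2$ are disjoint.

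For large $n$, during the second half of the scan and until $2M$ matches are made, at least $n/4$ curves are unmatched. Each step then produces a match with conditional probability at least $(n/4)(\rho/2)^d/L=8M/n$. By comparison with a binomial variable of mean at least $4M$, we obtain $2M$ matches with probability at least $1-1/M$.

Each pair selected by the estimator meets at most two of these matches. A pair of length at most $\rho$ is therefore available at each of its $M$ steps. □

The next two lemmas serve the lower bound. For a compactly supported finite signed measure $\mu$ on symmetric matrices, write

$$\widehat\mu(S)=\int e^{\operatorname{tr}(S\Gamma)}\,\mu(d\Gamma).$$

Write $\mu\equiv_r\mu'$ if the two transforms agree at every real symmetric $S$ of rank at most $r$. Products of measures denote convolutions, and $\|\mu\|$ is the total variation norm.

**Lemma A.4.** *Fix integers $r,e\ge1$. On symmetric $e\times e$ matrices there are probability measures $u,v$, and signed measures $w_T$ depending linearly on a symmetric matrix $T$, with the following properties.*

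**(i):** *Each of $u,v$ is the law of $GG^T$, where $G$ has a fixed number of columns, at most $r+2$, has a bounded density, and satisfies $\|G\|\le1$.*

**(ii):** *$|w_T|\le C\|T\|v$, and $\widehat w_T(S)=\operatorname{tr}(ST)\,\widehat u(S)$ whenever $\operatorname{rank}S\le r$.*

*Proof.* Let $Z_1,Z_2,\dots$ be independent $N(0,I_e)$ vectors, and put $\Theta_j=\sum_{i\le j}Z_i^TSZ_i$. For small $S$ of rank at most $r$, set $R=(I-2S)^{-1}$. Then

$$\mathbb Ee^{Z_1^TSZ_1}=(\det R)^{1/2},\qquad \mathbb E\big[(Z_1Z_1^T-I)e^{Z_1^TSZ_1}\big]=(R-I)(\det R)^{1/2}.$$

The entries of $2S\det R=(\det R)I-\operatorname{adj}R$ are fixed linear combinations of minors of $R-I$. Since $R-I=2SR$ has rank at most $r$, minors of larger order vanish. Thus $\operatorname{tr}(ST)\det R$ equals a polynomial of degree at most $r$ in $R-I$, whose coefficients are linear in $T$ and do not depend on $S$.

In each monomial, replace the $i$th factor $(R-I)_{ab}$ by $(Z_iZ_i^T-I)_{ab}$. This produces an even polynomial $P_T(Z_1,\dots,Z_r)$ of degree at most $2r$ such that

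$$\mathbb E[P_Te^{\Theta_r}]=\operatorname{tr}(ST)(\det R)^{(r+2)/2}=\operatorname{tr}(ST)\,\mathbb Ee^{\Theta_{r+2}}.$$

Comparing homogeneous terms in $S$ gives, for every $S$ of rank at most $r$,

$$\mathbb E[P_T\Theta_r^{\,l}]=l\operatorname{tr}(ST)\,\mathbb E[\Theta_{r+2}^{\,l-1}],\qquad l\ge0, \tag{A.2}$$

where the right side is zero for $l=0$.

We now pass to compact supports. Let $\mathbb E_c$ denote expectation when the entries of the $Z_i$ involved are the first coordinates of a uniform point on the unit sphere of $\mathbb R^{2c}$. For a homogeneous polynomial $H$ of degree $2j$, polar coordinates give

$$\mathbb EH=2^j\frac{(c+j-1)!}{(c-1)!}\,\mathbb E_cH .$$

Take $c=(r+2)(e+1)$, and write $P_T=\sum_{i=0}^rP_{T,i}$ with $P_{T,i}$ homogeneous of degree $2i$. Apply the last formula with $c$ on the right of (A.2), and with $c-1-i$ to the $i$th term on the left. The factor $2^l(c+l-2)!$ cancels, leaving

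$$\sum_{i=0}^r\frac{2^{i+1}(c-1)!}{(c-2-i)!}\,\mathbb E_{c-1-i}[P_{T,i}\Theta_r^{\,l}]=l\operatorname{tr}(ST)\,\mathbb E_c[\Theta_{r+2}^{\,l-1}]. \tag{A.3}$$

Let $u$ be the law of $\sum_{j\le r+2}Z_jZ_j^T$ under $\mathbb E_c$. Let $v$ be the average over $i$ of the laws of $\sum_{j\le r}Z_jZ_j^T$ under $\mathbb E_{c-1-i}$. Let $w_T$ be the signed law of the latter matrix with the weights on the left of (A.3).

These weights are bounded by $C\|T\|$. Dividing (A.3) by $l!$ and summing over $l$ proves (ii). Each sphere has at least two unused coordinates, so the marginal densities are bounded. This proves (i). □

**Lemma A.5.** *Fix integers $r,q,e\ge1$ and put $e'=q(r+3)$. Regard matrices on $\mathbb R^e$ as matrices on $\mathbb R^{e'}\oplus\mathbb R^e$ by adding zeros. For all small $\lambda>0$, there are a probability measure $\pi$ and a measure-valued polynomial $T\mapsto\pi_T$ of degree less than $q$. Both $\pi$ and the coefficients of this polynomial are supported on the matrices $0\preceq\Gamma\preceq I/2$ of size $e'+e$. For every $e\times e$ matrix $0\preceq T\preceq\lambda^2I$, the following hold, with $C$ independent of $\lambda$ and $T$.*

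**(i):** *$\pi_T$ is a probability measure.*

**(ii):** *$\pi_T\,\delta_T\equiv_r\pi+\nu_T$, where $\nu_T$ is supported on $\{0\preceq\Gamma\preceq I\}$ and $\|\nu_T\|\le C\lambda^q$.*

**(iii):** *With $\pi_T$-probability at least $1-C\lambda^q$, the range of $\Gamma$ lies in the graph of a linear map $A(\Gamma):\mathbb R^{e'}\to\mathbb R^e$ of norm at most $1/\lambda$.*

*Proof.* Apply Lemma A.4 in dimension $e'+e$. Push the measures forward by $\Gamma\mapsto\Gamma/(2q)$ and multiply $w_T$ by $2q$, which preserves its property (ii). With $\Lambda=\sum_{j=0}^{q-1}\lambda^j$, define

$$\pi=\frac1\Lambda\sum_{j<q}\lambda^jv^ju^{q-j},\qquad \pi_T=\frac1\Lambda\sum_{i+j<q}\frac{\lambda^j}{i!}\,v^j(-w_T)^iu^{q-i-j},$$

where the indices are nonnegative.

Since $\widehat w_T(0)=0$, the measure $\pi_T$ has mass one. As $|w_T|\le C\lambda^2v$, the terms of the second sum with $i+j=l$ and $i\ge1$ are together bounded in absolute value by $(e^{C\lambda}-1)\lambda^lv^lu^{q-l}$. Hence $0\le\pi_T\le2\pi$ for small $\lambda$, which proves (i).

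For (ii), use the identity

$$e^x\sum_{i<l}\frac{(-x)^i}{i!}=1-\frac{(-x)^l}{(l-1)!}\int_0^1y^{l-1}e^{yx}\,dy$$

with $x=\operatorname{tr}(ST)$ and $l=q-j$. Since $x\,\widehat u(S)=\widehat w_T(S)$, it gives the stated equivalence with

$$\nu_T=-\frac1\Lambda\sum_{j<q}\frac{\lambda^jv^j(-w_T)^{q-j}}{(q-j-1)!}\int_0^1y^{q-j-1}\delta_{yT}\,dy .$$

This measure has the required norm and support.

For (iii), it suffices to consider each component of $\pi$. There $\Gamma=GG^T$, where $G$ has a bounded density, norm at most one and at most $q(r+2)$ columns. Split its rows into blocks $G_1,G_2$ of heights $e',e$. If the least singular value of $G_1$ is at least $\lambda$, take $A=G_2G_1^+=\Gamma_{21}\Gamma_{11}^+$, where $+$ denotes the pseudoinverse. Otherwise, some column of $G_1$ lies within $C\lambda$ of the span of the others. That span has codimension at least $q$, so this event has probability at most $C\lambda^q$. □

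*Proof.* (**Theorem 3.1**)

Choose $t'$ with $d/4<t'\le\min(s,2)$ and $d>2(t'-1)$; any value slightly above $d/4$ will do. For $f\in\{m,g_1,\dots,g_p\}$,

$$\|Q\mathbf f\|\le C\sqrt n\,(k/n)^{t'/d}. \tag{A.4}$$

For $t'\le1$, this follows by approximating $f(\xi_i)$ by $f(c_K(i))$. For $t'>1$, use Taylor's formula at $c_K(i)$ and Lemma A.2 with $\rho=C2^{-K/d}$.

Moreover $\mathbb E\|(I-Q)\boldsymbol\eta\|^2\le Cn/k$, so $\|Q\mathbf X-\boldsymbol\eta\|=o_P(\sqrt n)$. Consequently $n^{-1}\mathbf X^TQ\mathbf X\to\boldsymbol\Sigma$ in probability and, by (A3), $\mathbf X^TQ\epsilon=\boldsymbol\eta^T\epsilon+o_P(\sqrt n)$. The other two terms in (A.1) are $o_P(\sqrt n)$ by (A.4), because $2t'/d>1/2$ and $k=n^{o(1)}$. This gives the expansion, and the central limit theorem gives the limit law. □

*Proof.* (**Theorem 3.2**)

**Part (i):** The proof of (A.4) also applies with $t'=d/4$. Since $\operatorname{rank}Q\ge n/2$, Lemma A.1 applies with $\tau_n=Cn^{-1/4}$.

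**Part (ii):** Work on the event of Lemma A.3, and note that $\rho\le CM^{-1/d}$. If $t\le1$, Lemma A.1 applies with $\tau_n=C\rho^t$. If $t>1$, then

$$f(x_i)-f(x_i')=\langle\nabla f(c_K(i)),\Delta_i\rangle+O\big(\rho M^{-(t-1)/d}\big).$$

By Lemma A.2, we may then take $\tau_n=C\rho M^{-(t-1)/d}$. In both cases, (1.1) gives $\tau_n^2\asymp M^{-1/2}\asymp n^{-\gamma(t,d)}$.

**Part (iii):** The rank of $Q$ is at least $n/2$. Taylor's formula on each cell gives $\tau_n=Cn^{-s/d}$ in Lemma A.1. □

*Proof.* (**Theorem 3.3**)

We construct priors with different values of $\beta$ whose mixture laws are asymptotically equal. We may take $p=1$, since further components of $\mathbf X_i$ can be independent standard normal variables with zero coefficients.

Case (ii) with $s\le2$ is contained in case (i). So put $t=s$ in case (i), and $t=2$ in case (ii) with $s>2$. Let $\gamma_0=\gamma(t,d)<1/2$. Choose an integer $J$ so large that $\kappa=(1-2\gamma_0)/J$ satisfies $\gamma_0+3\kappa<\gamma$. Fix the integers

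$$N=\lceil4/\kappa\rceil,\quad q=\lceil4J/\kappa\rceil,\quad r=(2q+1)N^J,\quad e'=q(r+3),\quad D_*=\lceil2d\rceil+Je'.$$

Put $\lambda=n^{-\kappa/(2J)}$ and $\alpha=n^{-\gamma_0/2-\kappa}$. Then $\lambda^q\le n^{-2}$.

**Step 1: the priors.** Each observation has a label $\omega$, uniform on $\{0,1\}^{\mathbb N}$. Set

$$a_j=\lceil(1-(j-1)\kappa)\log_2n\rceil\quad(1\le j\le J),\qquad b_j=\lceil(1+(j+1)\kappa)\log_2n\rceil\quad(0\le j\le J).$$

For large $n$, $a_J<\dots<a_1<b_0<\dots<b_J$. A *$j$-district* is a set of labels with given first $a_j$ bits. A *$j$-cell* is a set of labels with given first $b_j$ bits. Thus districts grow with $j$, cells shrink with $j$, and every cell lies in a 1-district. There are $O(n)$ districts and $O(n^3)$ cells.

Let $E_J=\mathbb R^2$ and $E_{j-1}=\mathbb R^{e'}\oplus E_j$, all regarded as subspaces of $E_0$. Let $\mathcal T_j$ be the set of matrices $0\preceq T\preceq\lambda^{2j}I$ on $E_j$. Apply Lemma A.5 with $\mathbb R^e=E_j$ and rescale all matrices by $\lambda^{2(j-1)}$. This gives laws $\pi^{(j)}$ and $\pi^{(j)}_T$ for $T\in\mathcal T_j$. The measures $\pi^{(j)}$ and $\pi^{(j)}_T\delta_T$, and the remainder in Lemma A.5(ii), are supported on $\mathcal T_{j-1}$.

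For $\theta\in[0,1]$, start from

$$T_J=\frac{\lambda^{2J}}2\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix}\in\mathcal T_J .$$

For $j=J,\dots,1$, and conditionally independently in each $j$-district, draw

$$\Gamma_j\sim\pi^{(j)}_{T_j}\qquad\text{and set}\qquad T_{j-1}=\Gamma_j+T_j. \tag{A.5}$$

For $j<J$, the matrix $T_j$ is inherited from the surrounding $(j+1)$-district.

Given all these matrices, draw independently a vector $\zeta_0\sim N(0,I-T_0)$ for each 0-cell, and a vector $\zeta_j\sim N(0,\Gamma_j)$ for each $j$-cell, $1\le j\le J$. Summing over the cells that contain $\omega$, write

$$V(\omega)=\sum_{j=0}^J\zeta_j=(z_1,\dots,z_J,F)\in(\mathbb R^{e'})^J\oplus\mathbb R^2 .$$

The block $z_j$ involves only $\zeta_0,\dots,\zeta_j$, so it is constant on $j$-cells. It will be a coordinate block of the curve. With independent noise for each observation, generate

$$(X_i,Y_i)=\alpha F(\omega_i)+N(0,I_2+\alpha^2T_J). \tag{A.6}$$

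This has the form (2.1), with Gaussian errors independent of the label, and with

$$g=\alpha F_1,\qquad m=\alpha(F_2-\beta_\theta F_1),\qquad \beta_\theta=\frac{\theta\delta}{1+\delta},\qquad \delta=\tfrac12n^{-\gamma_0-3\kappa}.$$

**Step 2: the curves and their small balls.** Let $\mathcal A$ be the prior event that every $\Gamma_j$ has a map $A_j=A(\Gamma_j)$ as in Lemma A.5(iii), and that every $\zeta_j$ has norm at most $\log n$. Union bounds give $\mathbb P(\mathcal A)\to1$, uniformly in $\theta$.

Put $h_l=2^{-l/d}$. With the standard basis of $\mathbb R^{\lceil2d\rceil}$ indexed cyclically, define

$$\psi(\omega)=\frac{2^{1/d}-1}2\sum_{l\ge1}h_l\,\omega^{(l)}\,\mathbf e_{l\bmod\lceil2d\rceil},$$

where $\omega^{(l)}$ is the $l$th bit. Then $\|\psi\|\le1/2$. Successive weights in one coordinate have ratio at most $1/4$. Therefore, if $\omega$ and $\omega'$ share exactly their first $l$ bits,

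$$c_dh_l\le\|\psi(\omega)-\psi(\omega')\|\le h_l/2,$$

where $c_d>0$ depends only on $d$.

Let $\tilde z_j=h_{b_j}z_j/\log^2n$. In case (i), put

$$\xi(\omega)=(\psi(\omega),\tilde z_1,\dots,\tilde z_J)\in\mathbb R^{D_*}\subset\mathcal F .$$

In case (ii), choose a unit vector $\mathbf e_v$ for each 0-cell $v$. For each district $w$, choose a unit vector $\mathbf e_w$ and an isometry $I_w:\mathbb R^{e'}\to\mathcal F$. Take all these vectors and ranges orthogonal to one another and to the range of $\psi$. If $\omega$ lies in the 0-cell $v$ and the districts $w_1,\dots,w_J$, put

$$\xi(\omega)=\psi(\omega)+\frac{h_{b_0}}{\log n}\mathbf e_v+\sum_{j=1}^J\Big(\frac{h_{a_j}}{\log n}\mathbf e_{w_j}+I_{w_j}\tilde z_j\Big).$$

On $\mathcal A$, each of the boundedly many blocks added to $\psi$ depends on the first $l'$ bits, for some $l'$, and has norm $o(h_{l'})$. Hence, for large $n$, we have $\|\xi\|\le1$ and

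$$c_dh_l\le\|\xi(\omega)-\xi(\omega')\|\le h_l$$

whenever the labels share exactly $l$ initial bits. A prefix of length $l$ has probability $h_l^d$. It follows that $h^d/2\le\phi_x(h)\le c_d^{-d}h^d$ on the support, for $0<h\le1$.

**Step 3: smoothness.** We show that, on $\mathcal A$, each coordinate of $F(\omega)$ equals $f(\xi(\omega))$ for a function $f$ with

$$\|f\|_s\le Cn^{\gamma_0/2+3\kappa/4}\log^4n=o(1/\alpha). \tag{A.7}$$

Define $\mathcal L_j:E_{j-1}\to E_j$ by $\mathcal L_j(x,y)=y-A_jx$. This map annihilates $\zeta_j$ and is the identity on $E_j$. Applying $\mathcal L_J\cdots\mathcal L_1$ to $V$ gives

$$F=F_0+\sum_{j=1}^JB_jz_j,\qquad F_0=\mathcal L_J\cdots\mathcal L_1\zeta_0,\qquad B_j=\mathcal L_J\cdots\mathcal L_{j+1}A_j. \tag{A.8}$$

The vector $F_0$ is constant on 0-cells, and $B_j$ is constant on $j$-districts. Their norms are at most $C\lambda^{-J}\log n=Cn^{\kappa/2}\log n$.

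Consider case (i). The images under $\psi$ of distinct prefixes of length $l$ are at least $c_dh_l$ apart. Mollification gives cutoff functions equal to one on these images, with disjoint supports and $i$th derivatives of order $h_l^{-i}$. Interpolating between successive derivative bounds yields two facts.

- A function of the first $l$ bits that is bounded by one has an extension of norm $O(h_l^{-s})$.
- Suppose that $y$ depends on the first $l$ bits, $\|y\|\le1$, and $\|\tilde z_j\|\le h_l$. Then $\langle y,\tilde z_j\rangle$ has an extension of norm $O(h_l^{1-s})$. For this, also cut off in the variable $\tilde z_j$ at scale $h_l$.

These functions extend to $\mathcal F$ by orthogonal projection. Applying the two facts to (A.8) gives

$$\|f\|_s\le Cn^{\kappa/2}\log^4n\ \max\Big\{h_{b_0}^{-t},\ \max_{1\le j\le J}h_{a_j}^{1-t}h_{b_j}^{-1}\Big\}. \tag{A.9}$$

In case (ii), (A.8) is the value at $x=\xi(\omega)$ of the quadratic map

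$$\frac{\log^2n}{h_{b_0}^2}\sum_vF_0(v)\langle x,\mathbf e_v\rangle^2+\sum_{j=1}^J\frac{\log^3n}{h_{a_j}h_{b_j}}\sum_{w\ j\text{-district}}\langle x,\mathbf e_w\rangle\,B_j(w)I_w^*x .$$

Orthogonality and the Cauchy–Schwarz inequality give (A.9) with $t=2$, for every $s$.

The maximum in (A.9) has order

$$\max_{0\le j\le J}n^{\{t+(2-t)j\kappa+t\kappa\}/d}.$$

For $t\ge1$, (1.1) gives $t+(2-t)_+(1-2\gamma_0)=d\gamma_0/2$. Since $J\kappa=1-2\gamma_0$ and $t/d<1/4$, this proves (A.7).

For $t<1$, apply the first fact directly to $F$, which is constant on $J$-cells and is $O(\log n)$. Since $h_{b_J}^{-t}\asymp n^{\gamma_0/2+t\kappa/d}$, (A.7) holds again.

Thus, on $\mathcal A$ and for large $n$, the constructed law belongs to $\mathcal G$, provided that $L$ exceeds a constant $L_0(d,p)$.

**Step 4: two reductions.** We now study the priors without conditioning on $\mathcal A$, and we reveal the labels to the statistician. Each curve is then a known function of its label and of $z_1,\dots,z_J$.

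First, attach an independent vector $\zeta_*\sim N(0,T_J)$ to each $J$-cell, and replace (A.6) by

$$(X_i,Y_i)=\alpha(F+\zeta_*)(\omega_i)+N(0,I_2).$$

Given the labels and the prior draw, the old and new response vectors are Gaussian with the same mean. Their covariances $\Omega_1,\Omega_2\succeq I$ differ only by blocks $\alpha^2T_J$, for distinct observations in a common $J$-cell. Their symmetrized Kullback–Leibler divergence is

$$\tfrac12\operatorname{tr}\{\Omega_1^{-1}(\Omega_2-\Omega_1)\Omega_2^{-1}(\Omega_2-\Omega_1)\}\le\tfrac12\|\Omega_2-\Omega_1\|_{\mathrm F}^2 .$$

Its expectation is at most $\alpha^4n^22^{-b_J}\le n^{-5\kappa}$. By Pinsker's inequality, the replacement costs $o(1)$ in total variation. It therefore suffices to show that the labels and the vectors $U_i=(V+\zeta_*)(\omega_i)$ have a joint law that is asymptotically independent of $\theta$.

Second, call an observation *$j$-tied* if its $j$-cell contains another observation. With probability tending to one,

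$$\text{every $j$-district contains at most $N$ observations that are $(j-1)$-tied, for }1\le j\le J. \tag{A.10}$$

Indeed, a district violating (A.10) contains $N'\in\{N,N+1\}$ observations that occupy at most $N'/2$ of its $(j-1)$-cells. For a given district, this has probability at most

$$\sum_{N'}Cn^{N'}2^{(b_{j-1}-a_j)N'/2}2^{-b_{j-1}N'}\le Cn^{-\kappa N/2}\le Cn^{-2}.$$

A union bound over the $O(n)$ districts proves the assertion.

Fix labels satisfying (A.10). Observations in the same $J$-cell have the same $U_i$, so we keep only one of them. Then (A.10) still holds, and no observation is $J$-tied.

**Step 5: removing the dependence on $\theta$.** Call a $j$-district *free* if it contains no $j$-tied observation. Every $J$-district is free.

For an observation $i$, let $j(i)$ be the least $j\ge1$ for which its $j$-district is free. The vectors $\zeta_{j(i)},\dots,\zeta_J,\zeta_*$ in $U_i$ are used by no other observation, and their sum has covariance $T_{j(i)-1}$. We can therefore generate the data as

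$$U_i=\zeta_0+\sum_{1\le l<j(i)}\zeta_l+\zeta_i',\qquad \zeta_i'\sim N(0,T_{j(i)-1}), \tag{A.11}$$

with all Gaussian vectors independent given the matrices. In this description, a free $j$-district uses $T_{j-1}\sim\pi^{(j)}_{T_j}\delta_{T_j}$, but never uses $\Gamma_j$ separately.

Let $\mathcal E_j$ be the law of (A.11) after the following change: in every free $l$-district with $l\le j$, draw $T_{l-1}$ from $\pi^{(l)}$, independently of all earlier draws. Districts that are not free still follow (A.5). Each $T_l$ remains in $\mathcal T_l$, so $\mathcal E_j$ is well defined. The original law is $\mathcal E_0$, and $\mathcal E_J$ does not depend on $\theta$. We claim that

$$\|\mathcal E_{j-1}-\mathcal E_j\|\le Cn\lambda^q,\qquad1\le j\le J. \tag{A.12}$$

Condition on the matrices drawn in districts of index greater than $j$. They have the same law in both experiments. The data in different $j$-districts are then independent, and only the free $j$-districts differ between the experiments. Fix a free $j$-district $w$, and let $P(T)$ be the law of its data given $T_{j-1}=T\in\mathcal T_{j-1}$. This conditional law is the same in both experiments.

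Call a subdistrict of $w$ of index less than $j$ *linked* if neither it nor any district strictly between it and $w$ is free. By (A.10), an $l$-district contains at most $N$ districts of index $l-1$ that are not free. So there are at most $N^j$ linked districts, of which at most $N^{j-1}$ have index one. When $j=1$, treat $w$ itself as the only linked 1-district in the following list. The observations in $w$ are of three kinds.

1. Observations outside the linked 1-districts lie in free subdistricts of index less than $j$. The matrices of those subdistricts have been redrawn independently. These observations are independent of the others, and their law does not depend on $T$.

2. An observation in a linked 1-district that is not 0-tied has conditional covariance $I-T_0+\sum_{l<j}\Gamma_l+T=I$. These observations are independent standard normal vectors, independent of the other observations.

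3. At most $N^j$ observations remain, by (A.10). Given the matrices, they are jointly centred Gaussian, each with covariance $I$. Observations in different 0-cells are uncorrelated. If the smallest cell shared by two observations has index $l$, then $l\le j-1$, and their cross-covariance is
$$I-T_l=I-T-\sum_{l<l'<j}\Gamma_{l'}.$$

At any fixed frequency, the conditional characteristic function of the third group is therefore $e^{\operatorname{tr}(ST)}$ times a function of the $\Gamma$'s in the linked districts. The matrix $S$ depends only on the frequency. Its range lies in the span of at most $N^j$ vectors, namely the frequency components projected onto $E_{j-1}$.

The joint law of these $\Gamma$'s is a product of at most $N^j$ kernels $\pi^{(l)}_{T_l}$, where each $T_l$ is $T$ plus a sum of earlier $\Gamma$'s. By Lemma A.5, it is a polynomial in $T$ of degree at most $qN^j$, whose coefficients are compactly supported measures. After integration, the characteristic function of $P(T)$ at any fixed frequency has the form

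$$e^{\operatorname{tr}(ST)}H(T),\qquad \operatorname{rank}S\le N^j,\quad H\text{ a polynomial of degree at most }qN^j. \tag{A.13}$$

A monomial of degree $l$ in $T$, multiplied by $e^{\operatorname{tr}(ST)}$, is a mixed derivative at $y=0$ of

$$\exp\operatorname{tr}\{(S+y_1S_1+\dots+y_lS_l)T\},$$

where each $S_i$ is symmetric of rank at most two. For (A.13), all matrices in these exponents have rank at most $(2q+1)N^j\le r$. Hence $\mu\equiv_r\mu'$ implies $\int P(T)\,d\mu=\int P(T)\,d\mu'$ for signed measures on $\mathcal T_{j-1}$.

By Lemma A.5(ii), the two laws of the data in $w$ differ in norm by at most $C\lambda^q$. Summing over the free $j$-districts proves (A.12). Since $\lambda^q\le n^{-2}$, we obtain $\|\mathcal E_0-\mathcal E_J\|\le C/n$, uniformly in $\theta$ and in labels satisfying (A.10).

**Step 6: conclusion.** Conditioning the priors on $\mathcal A$ changes their mixtures by $o(1)$ in total variation. By Steps 2 and 3, the conditioned priors are supported on $\mathcal G$. By Steps 4 and 5, their mixtures are all within $o(1)$ of one law $P_n^*$ that does not depend on $\theta$.

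Fix an integer $n_0$, and take $\theta\in\{1/n_0,2/n_0,\dots,1\}$. Since $\gamma>\gamma_0+3\kappa$, the intervals $[\beta_\theta-n^{-\gamma},\beta_\theta+n^{-\gamma}]$ are disjoint for large $n$. Any estimator falls in one of them with $P_n^*$-probability at most $1/n_0$. Its worst-case error probability over $\mathcal G$ is therefore at least $1-1/n_0-o(1)$. As $n_0$ is arbitrary, the theorem follows. □

*Proof.* (**Corollary 3.4**)

The Gaussian linear submodel with $\xi=0$ and $m=g=0$ shows that $\mathsf e_D\le1/2$. Theorem 3.2 gives $\mathsf e_\infty\ge\gamma(\min(s,2),d)$, and $\mathsf e_D\ge\gamma(s,d)$ for finite $D$. Theorem 3.3 gives the reverse inequality for $\mathsf e_\infty$, and $\limsup_{D\to\infty}\mathsf e_D\le\gamma(s,d)$. The root-$n$ statement follows from Theorems 3.2(i) and 3.3(ii). □

*Proof.* (**Corollary 4.1**)

Let $\nu=\operatorname{rank}Q$. Given the curves, $\epsilon^TQ\epsilon$ has mean $\nu\sigma^2$ and variance $O(\nu)$. In the notation of Lemma A.1, $\mathbf m^TQ\epsilon=O_P(\sqrt\nu\,\tau_n)$ and $\mathbf m^TQ\mathbf m\le\nu\tau_n^2$. The upper bounds follow as in Theorem 3.2.

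For the lower bounds, Steps 2–5 of the proof of Theorem 3.3 use only that $T_J\in\mathcal T_J$. Take $T_J=\theta\lambda^{2J}\operatorname{diag}(0,1)$ and discard the $X_i$. The regression function is $\alpha F_2$ and the error variance is $1+2\theta\delta$, so Step 6 applies to $\sigma^2$. □
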